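# Universal Learning of Strategy-proof Assignment Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the best strategy-proof assignment mechanism can be learned from samples on continuous type spaces, with no assumption on the type distribution and no restriction to a parametric family. The main tool is a Weierstrass theorem for mechanisms: under every distribution, however correlated or singular, polynomial strategy-proof mechanisms are dense among all strategy-proof mechanisms. This gives a learner that solves one linear program, always returns an exactly feasible and exactly strategy-proof mechanism, and converges to the optimum. The objective can be distance to a target rule, welfare or revenue, and settings with and without money are both covered. The learner uses lotteries, and we prove that it must. With two independent agents and three items, every learner of deterministic mechanisms can be forced to have constant error at every sample size, although a deterministic mechanism has error zero. Finally, no certifiably strategy-proof class is universal with polynomial overhead, unless the polynomial hierarchy collapses.

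## 1 INTRODUCTION

A mechanism is *strategy-proof* if no agent can gain by misreporting its preferences, whatever the others report. When preferences are multi-dimensional, the set of such mechanisms is poorly understood. Automated mechanism design [2] responds by searching this set computationally, and its statistical version guides the search with sampled preferences.

Narasimhan and Parkes [1] gave a general statistical method for assignment problems. They fit agent-independent prices to a target rule on a sample, and then apply a transform of Hashimoto [3] that cancels assignments wherever a conflict might arise. Their guarantee has three limitations:

1) The benchmark is the best strategy-proof mechanism in a fixed class of finite capacity.
2) Type spaces are finite, and the distribution satisfies a smoothness condition.
3) The objective is Hamming distance to the target.

They ask whether each of these can be overcome, and in particular whether a *universal hypothesis class* can reach all strategy-proof mechanisms. This is the question we study:

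*Given enough data, can we design an exactly strategy-proof mechanism that is almost as good as the best of all strategy-proof mechanisms?*

The usual universal approximation theorems do not answer it. A good mechanism often has one agent release an item at precisely the reports where another agent takes it. Approximating the two agents' prices separately moves these boundaries, and the item is then assigned twice. Cancellation need not help, because almost every agent may have some report that lands in the overlap. Nor can the boundaries be treated as negligible, since a correlated distribution can be concentrated on them.

We prove three results.

- **With lotteries, the answer is yes.** Under every distribution, every strategy-proof mechanism is a limit of strategy-proof mechanisms whose assignment probabilities and payments are polynomials in the reports (Theorem 1). Empirical risk minimization over a growing polytope of polynomials is therefore universally consistent (Theorem 5).
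- **Without lotteries, the answer is no.** For two agents and three items there is a fixed target rule on which every learner of deterministic mechanisms fails (Theorem 7). The failure occurs under one fixed distribution, at every sample size, with probability one.
- **Universality cannot be efficient in the size of the market.** It is NP-hard to tell a strategy-proof target rule from one that is far from every strategy-proof mechanism (Theorem 13). This rules out polynomial-time feasibility transforms.

### 1.1 RELATED WORK

Dütting et al. [4] learn auctions with neural networks, obtaining exact strategy-proofness for one bidder and approximate strategy-proofness for several. Curry et al. [5] obtain exact strategy-proofness within the class of affine maximizers. The closest architecture to ours is GemNet [6], which certifies feasibility through Lipschitz bounds and safety margins on a grid. We borrow this form of certificate. The expressiveness of GemNet is argued from the fact that every strategy-proof mechanism has a menu representation. That fact does not show that continuous menus with safety margins can approach the optimum, which is what Theorem 1 provides. Jiang et al. [7] compute complementary upper bounds on revenue for independent bidders with densities.

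On the statistical side, Gonczarowski and Weinberg [8] learn nearly optimal multi-item auctions for independent values, with approximate incentive guarantees when there are several bidders. Hanneke et al. [9] prove universal consistency for one buyer and one item, and Corollary 6 extends this to any number of correlated buyers and items. For one buyer, discounting prices makes a mechanism robust to perturbations [10], but with several buyers it can destroy feasibility.

Known lower bounds for correlated values [11, 12] choose the hard distribution after the sample size, and so do not preclude consistency. Dobzinski and Dughmi [13] separate truthfulness in expectation from universal truthfulness by communication cost, whereas Theorem 7 separates them with no resource bound. Impossibility results for black-box transformations [14, 15] restrict the designer to queries. In Theorem 13 the designer sees the code of the target rule.

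Several ingredients of our proofs are classical. Lemma 2 adapts Cellina's approximate selection argument [16], and making incentives strict by a small perturbation is standard (see [17]). The rigidity behind Theorem 7 is in the spirit of Roberts' theorem [18], and Lemma 10 combines the arguments of Blum, Luby and Rubinfeld [19] and Hyers [20]. The secret sharing in Theorem 13 resembles its use in zero-knowledge proofs [21].

**Organization.** Section 2 gives the model. Section 3 proves the density theorem, and Section 4 builds the learner from it. Sections 5 and 6 prove the two impossibility results.

## 2 PROBLEM SETTING

There are $n$ agents and $m$ items. Each agent receives one item or the null item $\phi$, which is worth zero. A lottery over assignments is described by a non-negative matrix $x=(x_{io})$ whose row and column sums are at most one. Let $\mathcal X$ be the set of these matrices. By the Birkhoff–von Neumann theorem, each is realized by a lottery over feasible assignments. Agents maximize expected utility.

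We use one model for the settings with and without money. Each type $\theta_i$ lies in a polytope $T\subseteq[0,1]^d$ with non-empty interior, and $\Theta=T^n$. An *outcome* for agent $i$ is a vector $y_i\in\mathbb R^{d+1}$, which gives utility $y_i\cdot\bar\theta_i$, where $\bar v=(v,1)$. The joint outcome $y$ must lie in a set $\mathcal Y$. We write $|\cdot|$ for the Euclidean norm and $\|y\|=\max_i|y_i|$.

**Assumption A.** $\mathcal Y$ is a bounded polytope with non-empty interior, and it allows cancellation: if $y\in\mathcal Y$, then $(0,y_{-i})\in\mathcal Y$ for every $i$.

A *mechanism* is a Borel map $y:\Theta\to\mathcal Y$, so it is feasible at every profile by definition. It is *strategy-proof* if
$$y_i(\theta)\cdot\bar\theta_i\ \ge\ y_i(v,\theta_{-i})\cdot\bar\theta_i\qquad\text{for all } i,\ \theta\in\Theta,\ v\in T.$$

**Assignment with money.** Take $d=m$, $T=[0,1]^m$ and $y_i=(x_i,-p_i)$, where $p_i$ is the payment. The set $\mathcal Y$ is given by $x\in\mathcal X$ and $|p_i|\le d+1$. In this setting we require mechanisms to be *normalized*, meaning $p_i(0,\theta_{-i})=0$. For a strategy-proof mechanism this is equivalent to $0\le p_i\le\theta_i\cdot x_i$, that is, to individual rationality with no subsidies. The bound on $|p_i|$ therefore never binds.

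**Assignment without money.** Scale each agent's non-negative values for the $m\ge2$ items to sum to one, and let $\theta_i$ list the first $d=m-1$ of them. Take $y_i=(x_{i1}-x_{im},\dots,x_{id}-x_{im},\,x_{im})$, and let $\mathcal Y$ be the image of $\mathcal X$ under this linear bijection.

Both settings satisfy Assumption A. Let $\mathcal M_{\rm SP}$ be the set of all strategy-proof mechanisms, normalized when there is money. A mechanism is *deterministic* if $x(\theta)$ is always a 0–1 matrix.

Profiles are drawn from an unknown Borel distribution $\mathcal D$ on $\Theta$. The designer has a loss function $\ell(\theta,y)=b_0(\theta)+\sum_i b_i(\theta)\cdot y_i$ with bounded Borel coefficients, and seeks to minimize
$$\mathcal L(y)=\mathbf E_{\theta\sim\mathcal D}\big[\ell(\theta,y(\theta))\big]\qquad\text{over } y\in\mathcal M_{\rm SP}.$$
Negated welfare and negated revenue have this form. So does the expected Hamming distance to a target assignment rule $g$, which is $\frac1n\sum_i(1-x_{i,g_i(\theta)})$ with $x_{i\phi}=1-\sum_o x_{io}$. The learner sees $N$ independent profiles and the coefficients of the loss at those profiles. For Hamming distance, this amounts to seeing the target assignments.

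## 3 CHARACTERIZATION OF STRATEGY-PROOF MECHANISMS AS LIMITS

For a function $u_i(\theta)$ that is differentiable in $\theta_i$, define
$$\mathsf D_iu_i=\big(\nabla_iu_i,\ u_i-\theta_i\cdot\nabla_iu_i\big),\qquad \mathsf Du=(\mathsf D_1u_1,\dots,\mathsf D_nu_n).$$
The affine function $v\mapsto \mathsf D_iu_i(\theta)\cdot\bar v$ is the tangent to $u_i(\cdot,\theta_{-i})$ at $\theta_i$. Convex functions lie above their tangents. Hence $\mathsf Du$ is a strategy-proof mechanism whenever each $u_i$ is convex in $\theta_i$ and $\mathsf Du$ takes values in $\mathcal Y$ [22].

**Definition 1.** A tuple $q=(q_1,\dots,q_n)$ of polynomials is *strict* if, at every $\theta\in\Theta$, each Hessian $\nabla_i^2q_i(\theta)$ is positive definite and $\mathsf Dq(\theta)$ is in the interior of $\mathcal Y$.

**Theorem 1.** *Let Assumption A hold. For every distribution $\mathcal D$, strategy-proof mechanism $y$ and $\epsilon>0$, there is a strict tuple $q$ with*
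$$\mathbf E_{\theta\sim\mathcal D}\|\mathsf Dq(\theta)-y(\theta)\|\le\epsilon.$$
*In the setting with money, if $y$ is normalized, then $\mathsf Dq$ can be taken to be normalized.*

**Example 1.** *Two agents have the same uniformly distributed value for one item. The target is a second-price auction that breaks ties by an arbitrary Borel function of this value. The natural way to smooth the auction is to add i.i.d. continuous noise to the bids. Each agent then wins with probability $1/2$, so the Hamming loss is $1/2$ however small the noise is. A proof of Theorem 1 must therefore control how ties are resolved.*

### 3.1 PROOF

The proof has three main steps.

- *Recommending (Lemma 2):* We construct a smooth, feasible recommendation that is nearly optimal for the agents.
- *Softening (Lemma 3):* Each agent chooses from its menu, with a small penalty for departing from the recommendation. This gives exact incentives, but the agent may ignore the recommendation.
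- *Averaging (Lemma 4):* We repeat this at many widely separated scales. At every profile, an agent follows the recommendation at almost all scales.

Fix a small $\eta>0$. Constants in $\mathcal O(\cdot)$ depend only on $n$, $d$ and $\mathcal Y$. Choose $R$ with $\|\cdot\|\le R$ on $\mathcal Y$, and let $B\subset\mathbb R^{d+1}$ be the closed ball of radius $R$. Let $u_i(\theta)=y_i(\theta)\cdot\bar\theta_i$, which is $R$-Lipschitz in $\theta_i$ by strategy-proofness. Define the *menu*
$$C_i(\theta_{-i})=\{z\in B:\ z\cdot\bar v\le u_i(v,\theta_{-i})\text{ for all }v\in T\}.$$
This set is compact and convex. It contains $y_i(\theta)$, which is a best element for type $\theta_i$.

We identify compact convex sets with their support functions on the unit sphere, so that Hausdorff distance is uniform distance. The map $\theta_{-i}\mapsto u_i(\cdot,\theta_{-i})$ into the continuous functions on $T$ is Borel. Each value of the support function of $C_i$ depends upper semicontinuously on $u_i(\cdot,\theta_{-i})$. Thus $C_i$ is Borel.

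By Lusin's theorem, there is a compact $K\subseteq\Theta$ with $\mathcal D(K)\ge1-\eta$ on which $y$ and all the maps $\theta\mapsto C_i(\theta_{-i})$ are continuous. Let $K_i=\{\theta_{-i}:\theta\in K\}$. Since $K$ is compact, $C_i$ is continuous on $K_i$.

Dugundji's theorem [23] says that a continuous map from a closed subset of a metric space to a normed space extends continuously, with values in the convex hull of its range. We use it to redefine $C_i$ outside $K_i$. From now on, $C_i$ is continuous on $\mathbb R^{(n-1)d}$, and its values are non-empty compact convex subsets of $B$.

Call agent $i$ *active* at $\theta\in\Theta$ if $\theta_{-i}\in K_i$. Let $O_i^\gamma(\theta)$ be the set of elements of $C_i(\theta_{-i})$ whose utility for $\theta_i$ is within $\gamma$ of the maximum. This set is also compact and convex.

**Lemma 2.** *For every $\gamma>0$ there is a smooth, compactly supported map $s:\mathbb R^{nd}\to\mathcal Y$ such that (a) $\|s-y\|\le\gamma$ on $K$, and (b) $\operatorname{dist}(s_i(\theta),O_i^\gamma(\theta))\le\gamma$ whenever $i$ is active at $\theta$.*

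*Proof.* Fix $\theta^\circ\in\Theta$. We claim that the constant $y(\theta^\circ)$ satisfies (a) and (b) near $\theta^\circ$. For (a), use continuity of $y$ on $K$ if $\theta^\circ\in K$, and otherwise take a neighborhood that misses $K$.

For (b), an agent who is inactive at $\theta^\circ$ is inactive nearby. If $i$ is active at $\theta^\circ$, then $y_i(\theta^\circ)$ is a best element of its menu. By continuity of $C_i$, for $\theta$ near $\theta^\circ$, the point of $C_i(\theta_{-i})$ closest to $y_i(\theta^\circ)$ is within $\gamma$ of it and lies in $O_i^\gamma(\theta)$.

Cover $\Theta$ by finitely many such neighborhoods. Combine the constants using smooth, non-negative, compactly supported weights subordinate to the cover, which sum to one on $\Theta$ and to at most one elsewhere. Both conditions are convex in $s(\theta)$, and $\mathcal Y$ is convex and contains $0$. □

Call a function on $\mathbb R^{nd}$ an *$i$-potential* if it is convex and differentiable in $\theta_i$, and both it and its $\theta_i$-gradient are continuous in $\theta$.

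**Lemma 3.** *For every $s$ as in Lemma 2 there is $\kappa>0$ with the following property for all $i$. The maximum in*
$$V_i(\theta)=\eta|\theta_i|^2+\max_{z\in C_i(\theta_{-i})}\big\{z\cdot\bar\theta_i-\kappa|z-s_i(\theta)|^2\big\}$$
*is attained at a unique point $z_i(\theta)$, the function $V_i$ is an $i$-potential, and $|\mathsf D_iV_i-z_i|=\mathcal O(\eta)$ on $\Theta$.*

*Proof.* Choose $\kappa$ so that, for all $i$ and $z\in B$, the function $\theta\mapsto\kappa|z-s_i(\theta)|^2$ has value, gradient and Hessian of norm at most $\eta$. Then $V_i(\cdot,\theta_{-i})$ is a maximum of convex functions. The maximizer is unique by strict concavity in $z$, and it is continuous in $\theta$ by Berge's maximum theorem. By Danskin's envelope theorem, $V_i$ is differentiable in $\theta_i$, and its gradient is computed with $z=z_i(\theta)$ held fixed. Finally, $\mathsf D_i(z\cdot\bar\theta_i)=z$, and the other two terms contribute $\mathcal O(\eta)$ on $\Theta$. □

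The penalty $\kappa$ is chosen after $s$, and may be much smaller than $\gamma$. This is why one scale is not enough.

**Lemma 4.** *There are $i$-potentials $U_i$ and a continuous map $s:\Theta\to\mathcal Y$ such that $\|s-y\|\le\eta$ on $K$, and $|\mathsf D_iU_i(\theta)-s_i(\theta)|=\mathcal O(\eta)$ whenever $i$ is active at $\theta$.*

*Proof.* Let $\Pi$ bound the number of points of $B$ at pairwise distance greater than $\eta$. Put $M=\lceil\Pi/\eta\rceil$ and $\gamma_1=\eta$. For $l=1,\dots,M$, obtain $s^l$ from Lemma 2 with parameter $\gamma_l$. Then obtain $\kappa_l$, $V_i^l$ and $z_i^l$ from Lemma 3, and set
$$\gamma_{l+1}=\min\{\gamma_l,\ \kappa_l\eta^2\}.$$
Let $U_i$ and $s$ be the averages over $l$ of $V_i^l$ and $s^l$. The first assertion is immediate.

Fix $\theta$ and an active agent $i$. The sets $O_l=O_i^{\gamma_l}(\theta)$ decrease with $l$. Call $l$ *unstable* if some point of $O_l$ is at distance more than $\eta$ from $O_{l+1}$, and choose such a point as a witness. All later witnesses lie in $O_{l+1}$. The witnesses are thus pairwise more than $\eta$ apart, and at most $\Pi$ indices are unstable.

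Suppose $l$ is stable. By Lemma 2(b), some $z'\in O_{l+1}$ has $|z'-s_i^l(\theta)|\le2\eta$. Let $u$ be the largest utility in the menu. Comparing the maximizer $z_i^l$ with $z'$ gives
$$u-\kappa_l|z_i^l-s_i^l|^2\ \ge\ z_i^l\cdot\bar\theta_i-\kappa_l|z_i^l-s_i^l|^2\ \ge\ u-\gamma_{l+1}-4\kappa_l\eta^2 .$$
Hence $|z_i^l-s_i^l|\le\sqrt5\,\eta$. At an unstable index this distance is at most $2R$. Its average over $l$ is at most $\sqrt5\,\eta+2R\Pi/M=\mathcal O(\eta)$, and Lemma 3 completes the proof. □

We now deal with inactive agents. Choose a continuous $w_i:\mathbb R^{(n-1)d}\to[0,1]$ that equals one on $K_i$ and vanishes outside a small neighborhood of $K_i$. By uniform continuity, the neighborhood can be chosen so that the estimate of Lemma 4 holds at all $\theta\in\Theta$ with $w_i(\theta_{-i})>0$.

Each $W_i=w_i(\theta_{-i})U_i(\theta)$ is an $i$-potential, and $\mathsf DW$ is within $\mathcal O(\eta)$ of $(w_is_i)_i$ throughout $\Theta$. The latter vector lies in $\mathcal Y$, since it is the expectation of $s$ when each agent $i$ is canceled with probability $1-w_i$. On $K$ it equals $s$.

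Next we create slack. Fix $y^\circ$ and $\rho>0$ such that $\mathcal Y$ contains the $\rho$-ball around $y^\circ$. With $\tau=\sqrt\eta$, consider
$$(1-\tau)W_i(\theta)+\tau\,y_i^\circ\cdot\bar\theta_i+\eta|\theta_i|^2 .$$
Convolution with a narrow smooth probability kernel makes this function smooth, with $\theta_i$-Hessian at least $2\eta I$, and changes its image under $\mathsf D_i$ by at most $\eta$ on $\Theta$. A smooth function on a cube is a uniform limit of polynomials together with its first two derivatives. We thus obtain a polynomial $q_i$ with $\nabla_i^2q_i\succeq\eta I$ on $\Theta$, at the cost of another $\eta$.

On $\Theta$, the vector $\mathsf Dq$ is within $\mathcal O(\eta)$ of the set $(1-\tau)\mathcal Y+\tau y^\circ$. The $\tau\rho$-neighborhood of this set lies in $\mathcal Y$, so $q$ is strict for small $\eta$. Moreover, $\|\mathsf Dq-y\|$ is $\mathcal O(\sqrt\eta)$ on $K$ and at most $2R$ elsewhere. Its expectation is $\mathcal O(\sqrt\eta)$, which proves the first claim.

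For normalization, apply the first claim, with accuracy $\epsilon'$, to the equal mixture of $\mathcal D$ and the $n$ laws of $(0,\theta_{-i})$. The last coordinate of $\mathsf D_iq_i(0,\theta_{-i})$ is $q_i(0,\theta_{-i})$, and that of $y_i(0,\theta_{-i})$ is zero. Hence $\mathbf E_{\mathcal D}\|\mathsf Dq-y\|$ and each $\mathbf E_{\mathcal D}|q_i(0,\theta_{-i})|$ are at most $(n+1)\epsilon'$.

Replace $q_i$ by $q_i-q_i(0,\theta_{-i})$. Assignments and $\theta_i$-Hessians are unchanged, and payments now lie in $[0,d]$. The new tuple is strict and normalized, with error at most $(n+1)^2\epsilon'$. This proves Theorem 1. □

## 4 A UNIVERSAL STATISTICAL FRAMEWORK

Write $\mathcal Y=\{y:c_j\cdot y\le r_j\text{ for all }j\}$, with each $c_j\ne0$. The learner has an integer capacity parameter $k$.

**Step I: A certified hypothesis class.** Consider tuples $q$ in which each $q_i$ has degree at most $k$ and coefficients of total absolute value at most $k$. With money, also require $q_i(0,\cdot)\equiv0$. All partial derivatives of order at most three are bounded by $k^4$ on $\Theta$. So the functions
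$$e^\top\nabla_i^2q_i(\theta)\,e\qquad\text{and}\qquad r_j-c_j\cdot\mathsf Dq(\theta)\tag{1}$$
of a profile $\theta$ and a unit vector $e$ are $Ak^4$-Lipschitz, for a constant $A$ determined by $n$, $d$ and $\mathcal Y$.

Let $\mathcal F_k$ consist of the tuples for which all functions in (1) are at least $1/k$ on a fixed $1/(Ak^5)$-net of pairs $(\theta,e)$. These functions are then non-negative everywhere, so $\mathsf Dq\in\mathcal M_{\rm SP}$. By compactness, every strict tuple (normalized, if there is money) belongs to $\mathcal F_k$ for all large $k$.

**Step II: Optimization on the sample.** Return $\widehat y_N=\mathsf D\widehat q$, where
$$\widehat q\in\operatorname*{argmin}_{q\in\mathcal F_k}\ \frac1N\sum_{t=1}^N\ell\big(\theta^t,\mathsf Dq(\theta^t)\big).\tag{2}$$
If $\mathcal F_k$ is empty, return the mechanism that cancels every agent. Problem (2) is a linear program in the coefficients. For fixed $n$ and $m$, its size is polynomial in $k$.

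**Theorem 5.** *Let $k=\lceil N^{1/5}\rceil$. Then $\widehat y_N\in\mathcal M_{\rm SP}$ for every sample. For every distribution $\mathcal D$ and loss $\ell$, with probability one,*
$$\lim_{N\to\infty}\mathcal L(\widehat y_N)=\inf_{y\in\mathcal M_{\rm SP}}\mathcal L(y).$$

*Proof.* The function $\ell(\theta,\mathsf Dq(\theta))-b_0(\theta)$ is a linear combination of the features $b_i(\theta)\cdot\mathsf D_i(\theta^\alpha)$, one for each agent and monomial. There are at most $n(k+1)^{nd}$ features, each bounded by $\mathcal O(k)$, and the coefficients have total absolute value at most $nk$. Apply Hoeffding's inequality to each feature. With probability at least $1-N^{-2}$,
$$\mathcal L(\widehat y_N)\le\min_{q\in\mathcal F_k}\mathcal L(\mathsf Dq)+\mathcal O\Big(k^2\sqrt{\ln N/N}\Big),\tag{3}$$
where the constant may also depend on $\ell$. By the Borel–Cantelli lemma, almost surely (3) holds for all large $N$. The last term tends to zero. The minimum tends to $\inf_{\mathcal M_{\rm SP}}\mathcal L$ by Theorem 1 and Step I. □

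No distribution-free rate is possible. Serving agent 1 for free on an arbitrary Borel set of agent 2's reports is strategy-proof. The problem therefore contains binary classification, where convergence can be arbitrarily slow [24, Chapter 7].

### 4.1 APPLICATIONS

Theorem 5 applies directly to both assignment problems. It also applies, with the same proof, to additive bidders (drop the row constraints from $\mathcal X$) and to combinatorial auctions (use one coordinate per non-empty bundle). In each of the settings with money, the bound on values can be removed.

**Corollary 6.** *There is a learner of strategy-proof, normalized mechanisms whose revenue converges almost surely to the optimal revenue, finite or infinite, for every distribution on $(\mathbb R_+^d)^n$.*

*Proof.* A strategy-proof polynomial mechanism on $[0,H]^{nd}$ extends to all reports as follows. Cancel an agent if any other agent reports outside $[0,H]^d$. An agent who alone reports outside receives its favorite among the outcomes available to reports inside. The extension is feasible, strategy-proof and normalized.

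Let $k=\lceil N^{1/7}\rceil$. Maximize over $H\in\{1,\dots,k\}$ and over $\mathcal F_k$, rescaled to $[0,H]^{nd}$, the empirical revenue earned inside that cube. As in (3), the estimation error is $\mathcal O(k^3\sqrt{\ln N/N})$, which tends to zero. Revenue outside the cube is non-negative. By Theorem 1, the limit inferior of the learner's revenue is at least what any strategy-proof, normalized mechanism earns inside any fixed cube. Monotone convergence finishes the proof. □

## 5 LOTTERIES ARE NECESSARY

In this section there is money, and $\mathcal L$ is Hamming loss. A learner may use a random seed and unlimited computation. We assume only that the resulting assignment is jointly Borel in the sample, the seed and the reports.

**Theorem 7.** *There are a constant $c>0$ and a target rule $g$ for two agents and three items with the following property. For every learner that outputs deterministic strategy-proof mechanisms, there is a distribution with independent agents under which:*

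1. *some deterministic strategy-proof mechanism has loss zero;*
2. *for every $N$, with probability one, the learned mechanism has loss at least $c$.*

The learner may know $g$ in full. The theorem also covers random mixtures of deterministic strategy-proof mechanisms, since the mixing can be made part of the seed. On the same distribution, the loss of the learner in Theorem 5 tends to zero.

### 5.1 CONSTRUCTION

Items are numbered modulo 3, and *pair $k$* is $\{k,k+1\}$. We use values in $[0,50]$, which can be rescaled to $[0,1]$.

**Agent 1.** The *probe* $(k,t)$, for $t\in[-13,13]$, values items $k,k+1,k+2$ at $35+t$, $35$ and $0$. *Guard $k$* values them at $21$, $21$ and $0$. Each guard has probability $1/6$. So does each of the three families of probes, with $t$ uniform.

**Agent 2.** For a type $v$, write $a_k=v_k-v_{k+1}$, so that $a_1+a_2+a_3=0$. The *regular* types are
$$v=(20+a_1+a_2,\ 20+a_2,\ 20),\qquad (a_1,a_2)\in[0,4]^2,$$
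and we identify them with the points $(a_1,a_2)$. *Guard $k$* values the items of pair $k$ at $19$ and the remaining item at $39$.

Call $\psi:[0,1]\to[0,1]$ *admissible* if it is continuously differentiable with $\psi'\ge1/2$. Agent 2 puts probability $1/6$ on each guard, and on each of the following:

- the uniform distribution on the square $Q_1=[0,1]^2$;
- the uniform distribution on the square $Q_2=[3,4]^2$;
- the *curve* $(s,\,3+\psi(s))$, with $s$ uniform on $[0,1]$.

Let $\mathcal L_\psi$ be the loss under the resulting product distribution. Only $\psi$ is unknown to the learner.

**Target.** Let $\zeta(s)=2s-2$ on $[3,4]$, and $\zeta(s)=s$ elsewhere. Put
$$\Phi_1(v)=\zeta(a_1),\qquad\Phi_2(v)=\zeta(a_2),\qquad\Phi_3=-\Phi_1-\Phi_2 .$$
At a profile $(w,v)$, let pair $k$ consist of agent 1's two best items, with ties broken in a fixed way. If $w_k-w_{k+1}\ge\Phi_k(v)$, then $g$ gives $k$ to agent 1 and $k+1$ to agent 2. Otherwise it exchanges the two items.

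**Lemma 8.** *For every admissible $\psi$, some deterministic strategy-proof mechanism has $\mathcal L_\psi=0$.*

*Proof.* On agent 2's support, $\Phi_k$ is an increasing function of $a_k$. This is immediate for $k=1,2$. For $k=3$, the quantity $-a_3$ lies in $[0,2]$ on $Q_1$, in $[3,5]$ on the curve, and in $[6,8]$ on $Q_2$. The corresponding values of $-\Phi_3$ lie in $[0,2]$, $[4,7]$ and $[8,12]$, and increase with $-a_3$ on each piece. The guards have $\Phi_k=a_k\in\{0,\pm20\}$.

Against a type $v$ in agent 2's support, offer agent 1 prices $\pi$ with $\pi_k-\pi_{k+1}=\Phi_k(v)$ and $\min_k\pi_k=0$. These prices are at most 20, so every type in agent 1's support finds its target item optimal.

Against a type in agent 1's support with pair $k$, monotonicity gives a threshold $r$ on $a_k$ that separates the supported types of agent 2 assigned $k$ from those assigned $k+1$. Offer agent 2 only these two items, at prices $\max(r,0)$ and $\max(-r,0)$.

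Use $g$ when both reports are in the supports. Otherwise, cancel any agent whose opponent reports outside its support, and let the remaining agent, if any, take a best option from its menu or $\phi$. This mechanism is feasible and strategy-proof. □

### 5.2 PROOF

Fix a sufficiently small constant $\beta>0$, and then a constant $\delta>0$ that is sufficiently small relative to $\beta$. Set $c=\delta^2/2000$. Constants in $\mathcal O(\cdot)$ are now absolute. Let $f$ be a deterministic strategy-proof mechanism with $\mathcal L_\psi(f)<c$ for some admissible $\psi$. The plan is as follows.

- *Monotonicity (Lemma 9):* Agent 1's price difference on pair $k$ is determined by $a_k$, up to small gaps created by cancellation.
- *Rigidity (Lemmas 10 and 11):* The two squares force these differences to be exactly affine on most of their domains, with different slopes.
- *Prediction (Lemma 12):* Consequently, $f$ identifies a set of area zero that contains half of the curve.

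**Lemma 9.** *The mechanism $f$ alone determines a Borel set of good regular types, Borel functions $P_1,P_2,P_3$ on it, and closed intervals $J_k(s)\subseteq[-13,13]$ with endpoints non-decreasing in $s$, such that:*

(a) *good types have probability at least $1-\delta$ on each square, and on the curve of every admissible $\psi$ with $\mathcal L_\psi(f)<c$;*

(b) *good types satisfy $\sum_kP_k=0$, $|P_k-\Phi_k|\le\delta$ and $P_k\in J_k(a_k)$;*

(c) *for each $k$, the distinct intervals $J_k(s)$ of positive length, called gaps, have total length at most $\delta$.*

*Proof.* Let $E_k$ be the set of $t$ for which $f$ agrees with $g$ when probe $(k,t)$ meets agent 2's guard $k$. Call a regular type $v$ good if two conditions hold: $f$ agrees with $g$ when $v$ meets any of agent 1's guards; and, for each $k$, the set of $t$ where they disagree at $((k,t),v)$ has measure less than $\delta$.

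The two rules disagree with probability less than $2c$. Hence $[-13,13]\setminus E_k$ has measure at most $36\cdot26\cdot2c\le\delta$. A type that is not good has conditional disagreement probability at least $\delta/156$. Such types have probability at most $6\cdot156\cdot2c/\delta\le\delta$ on each of the three components. This gives (a).

For a fixed $v$, strategy-proofness makes agent 1's payment a function of its item. Let $v$ be good. Since $|\Phi_k(v)|\le12$, some probe $(k,t)$ with $t\in(\Phi_k,\Phi_k+\delta)$ receives $k$, and some probe with $t\in(\Phi_k-\delta,\Phi_k)$ receives $k+1$. So every item has a price $\pi_k(v)$. This price is Borel in $v$, being the average payment of the probes that receive the item.

Put $P_k=\pi_k-\pi_{k+1}$, so that $\sum_kP_k=0$. A probe $(k,t)$ that receives $k$ has $t\ge P_k$, and one that receives $k+1$ has $t\le P_k$. Thus $|P_k-\Phi_k|\le\delta$.

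Suppose that a probe $(k,t)$ with $t\in E_k$ meets a good $v$. Either agent would receive an item of pair $k$ by reporting its guard $k$. Relative to that guard, its true type values both items of the pair strictly more, and the other options no more. Adding the two incentive constraints between the guard and the true type shows that the true type also receives an item of the pair. By feasibility, the agents split pair $k$.

Now let $v,v'$ be good with $a_k<a_k'$, and suppose that some $t\in E_k$ has $P_k(v')<t<P_k(v)$. Against probe $(k,t)$, type $v$ must receive $k$ and type $v'$ must receive $k+1$. Agent 2's incentive constraints then give $a_k\ge a_k'$, a contradiction. Writing $\Lambda_k(t)$ for the measure of $E_k\cap[-13,t]$, we conclude that
$$a_k<a_k'\ \Longrightarrow\ \Lambda_k(P_k(v))\le\Lambda_k(P_k(v')).\tag{4}$$

Let $h_k(s)$ be the supremum of $\Lambda_k(P_k(v))$ over good $v$ with $a_k\le s$, or zero if there are none. By (4), $\Lambda_k(P_k(v))=h_k(a_k)$ unless $a_k$ is one of the countably many jumps of $h_k$. Remove these exceptional types from the good set. They have probability zero on both squares and on every admissible curve.

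Finally, put $J_k(s)=\{t\in[-13,13]:\Lambda_k(t)=h_k(s)\}$, which completes (b). Distinct level sets of $\Lambda_k$ are disjoint and meet $E_k$ in null sets, which gives (c). □

**Lemma 10.** *Let $F,G:[0,1]\to\mathbb R$ and $H:[0,2]\to\mathbb R$ be bounded Borel functions, and let $\omega\ge0$. Suppose that $|F(a)+G(b)+H(a+b)|\le\omega$ outside a set of measure at most $\nu<1/200$. Then $F$ and $G$ are each within $80\omega$ of an affine function outside a set of measure at most $80\nu$, and the two affine functions have the same slope.*

*Proof.* Fix $h\in[0,1/2]$ and compare the hypothesis at $(a+h,b)$ and $(a,b+h)$. Outside a subset of $[0,1-h]^2$ of measure $2\nu$, the increments $F(a+h)-F(a)$ and $G(b+h)-G(b)$ differ by at most $2\omega$. By Markov's inequality, there is a non-exceptional pair $(a_0,b_0)$ whose row and column each have exceptional measure at most $20\nu$. Put $\Gamma(h)=F(a_0+h)-F(a_0)$. The $h$-increments of each of $F$ and $G$ are then within $4\omega$ of $\Gamma(h)$, outside measure $20\nu$.

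For $h+h'\le1/2$, choose $a$ such that the three increments of $F$ among $a$, $a+h$ and $a+h+h'$ are non-exceptional. This is possible because $60\nu<1/2$. It gives
$$|\Gamma(h+h')-\Gamma(h)-\Gamma(h')|\le12\omega.$$
Let $\mu=2\Gamma(1/2)$, $e(h)=\Gamma(h)-\mu h$ and $S=\sup|e|<\infty$. Taking $h'=h$ shows that $|e(h)|\le S/2+6\omega$ for $h\le1/4$. Taking $h'=1/2-h$ then shows that $|e(h)|\le S/2+18\omega$ for the remaining $h$. Hence $S\le36\omega$.

Let $\widetilde F(a)=F(a)-\mu a$. Splitting a step $h\le1$ into two halves gives $|\widetilde F(a+h)-\widetilde F(a)|\le80\omega$ outside measure $40\nu$. By Fubini's theorem, the pairs $(a,a')$ with $|\widetilde F(a)-\widetilde F(a')|>80\omega$ have measure at most $80\nu$. Fixing a suitable $a'$ proves the claim for $F$. The same argument, with the same $\mu$, applies to $G$. □

**Lemma 11.** *For each $j\in\{1,2\}$ there are affine functions $L_1^j,L_2^j$ with a common slope $\mu_j=j+\mathcal O(\delta)$ such that, for $k=1,2$, we have $J_k(s)=\{L_k^j(s)\}$ for all $s$ in the side interval of $Q_j$ outside a set of measure $\mathcal O(\beta)$.*

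*Proof.* Draw a type uniformly from $Q_j$. Let $F_k(s)$ be the left endpoint of $J_k(s)$, and $\omega_k(s)$ its length. Let $\omega\ge0$ be the least number such that
$$\mathbf P\big(\omega_k(a_k)>\omega\big)\le\beta\qquad\text{for }k=1,2,3.$$
Then $\omega\le\delta$. By Lemma 9, $|\sum_kF_k(a_k)|\le3\omega$ with probability at least $1-4\beta$.

Lemma 10 gives affine functions $L_1,L_2$ with a common slope $\mu$ that are within $240\omega$ of $F_1,F_2$ outside measure $\mathcal O(\beta)$. Let $L_3$ be the affine function of slope $\mu$ for which $\sum_kL_k(a_k)=0$ identically. Call $a_k$ *accurate* if all of $J_k(a_k)$ is within $500\omega$ of $L_k(a_k)$. By the triangle inequality, each of the three coordinates is accurate with probability $1-\mathcal O(\beta)$.

A good type with $a_1$ accurate has $|L_1(a_1)-\zeta(a_1)|\le501\delta$. Two such values of $a_1$ are at least $1/2$ apart, so $\mu=j+\mathcal O(\delta)$. It remains to show that $\omega=0$.

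Suppose $\omega>0$. By minimality, there are an index $k$ and a set $X$ in the range of $a_k$ such that $\mathbf P(a_k\in X)=\beta$ and $\omega_k\ge\omega$ on $X$.

Within the range of $a_1$ or $a_2$, a set of probability $\mathcal O(\beta)$ has length $\mathcal O(\beta)$. For $a_3$, whose density is triangular, the length is $\mathcal O(\sqrt\beta)$. Any two coordinates have joint density at most one. For $l\ne k$, the probability that $a_k\in X$ while $a_l$ is inaccurate is therefore $\mathcal O(\beta^{3/2})$.

So with probability at least $\beta-\delta-\mathcal O(\beta^{3/2})\ge\beta/2$, the type is good, $a_k\in X$, and the other two coordinates are accurate. On this event $|P_k-L_k(a_k)|\le1000\omega$, because both triples sum to zero. Also, $P_k$ lies in a gap of length at least $\omega$. Thus $L_k(a_k)$ lies in that gap dilated about its center by a factor of 2001.

The dilated gaps have total length at most $2001\delta$, and $L_k(a_k)$ has density at most 2. Hence $\beta/2\le4002\delta$, contrary to the choice of $\delta$. □

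**Lemma 12.** *For every deterministic strategy-proof $f$ there is a Borel set $Z_f\subset\mathbb R^2$ of area zero with the following property. For every admissible $\psi$ with $\mathcal L_\psi(f)<c$, the point $(s,3+\psi(s))$ lies in $Z_f$ with probability at least $1/2$ over $s$.*

*Proof.* If there is no such $\psi$, take the empty set. Otherwise put $L(a_1,a_2)=L_1^1(a_1)+L_2^2(a_2)$ and
$$Z_f=\big\{(a_1,a_2):\ \min J_3(-a_1-a_2)=-L(a_1,a_2)\big\}.$$
This set is constructed from $f$ and the two squares, without reference to $\psi$. Since $\mu_1\ne\mu_2$, it meets each line $a_1+a_2=\text{constant}$ in at most one point. So it has area zero.

Draw a type from the curve. By Lemmas 9 and 11 and the bound $\psi'\ge1/2$, with probability $1-\mathcal O(\beta)$ it is good and has $P_1=L_1^1(a_1)$ and $P_2=L_2^2(a_2)$. In that case $-L=P_3\in J_3(a_3)$. Along the curve, $L$ increases at rate at least $1/2$, so $-L$ lies in a gap with probability at most $2\delta$. Otherwise $J_3(a_3)$ is a single point, and the type lies in $Z_f$. □

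To finish, choose the curve at random:
$$\psi(s)=\frac s2+\sum_{j\ge1}\xi_j3^{-j}s^j,\qquad \xi_j\text{ independent and uniform on }[0,1].$$
Every such $\psi$ is admissible. Fix $N$. Condition on the learner's seed and on all the sampling randomness other than $\psi$. This includes the parameters $s_1,\dots,s_r$ of the samples on the curve, which are almost surely distinct and non-zero. The learned mechanism $f$ is then a function of $Y=(\psi(s_1),\dots,\psi(s_r))$.

Take any other $s\ne0$. Given the coefficients $\xi_j$ with $j>r+1$, the vector $(Y,\psi(s))$ is an invertible affine image of $(\xi_1,\dots,\xi_{r+1})$, by the Vandermonde determinant. It therefore has a density. For a fresh uniform $s$, it follows that the conditional law of $(s,3+\psi(s))$ given $Y$ almost surely has a density in the plane. This law gives probability zero to $Z_f$.

By Lemma 12, the event $\mathcal L_\psi(f)<c$ has conditional probability zero. Fubini's theorem and a countable union over $N$ show that almost every $\psi$ satisfies the second claim of Theorem 7. Lemma 8 gives the first. □

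## 6 UNIVERSALITY CANNOT BE EFFICIENT

The linear program (2) is exponentially large in $nm$, and the transform in [1] enumerates each agent's type space. We show that a super-polynomial cost is unavoidable. In this section type spaces are finite, and types are encoded as bit strings. An instance consists of a circuit for $g$ and a circuit that samples independent types. Each agent values all items equally, and is *served* if it receives one.

**Theorem 13.** *Fix $\epsilon>0$ and $\rho=2^{-r}$ for an integer $r\ge1$. It is NP-hard to distinguish between the following cases:*

(a) *$g$, with zero payments, is a deterministic strategy-proof mechanism;*

(b) *$g$ serves at least $(\rho-\epsilon)n$ agents in expectation, but every strategy-proof mechanism, even with lotteries and payments, serves in expectation at most $(\rho^2+\epsilon)n$ of the agents that $g$ serves.*

*Satisfiable formulas are mapped to case (b).*

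The instances have about $\rho n$ items. Thus, in case (b), no strategy-proof mechanism does noticeably better than handing out the items at random.

*Proof.* Håstad [25] proved the following for every $\epsilon_0>0$. Given linear equations over $\mathbb F_2$ with three variables each, it is NP-hard to distinguish systems where some assignment satisfies at least a $1-\epsilon_0$ fraction from systems where none satisfies more than a $1/2+\epsilon_0$ fraction. Take $\epsilon_0$ small and an integer $M\ge2$ large, in terms of $r$ and $\epsilon$.

Make $M$ groups, each with its own $r$ disjoint copies of the variables. Create an agent for each group and each $r$-tuple of equations, applying the $j$th equation to the group's $j$th copy. Write agent $i$'s equations as $A_iz=b_i$, where $z$ lists all the variables. The matrix $A_i$ has rank $r$. There are $m=\lfloor(1/2+\epsilon_0)^rn\rfloor$ items.

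Agent $i$ independently draws a uniform *share* $z_i\in\ker A_i$ and a uniform *level* $\lambda_i\in\{0,\dots,M-1\}$. Its value is $(\lambda_i+\langle z_i\rangle)/M$, where $\langle z_i\rangle\in[0,1)$ reads $z_i$ as a binary fraction. The sum $z=\sum_iz_i$ is uniform, since the kernels of two agents in different groups span the whole space.

Call $i$ *eligible* if $A_iz=b_i$. This event has probability $\rho$, and does not depend on $i$'s own report. The rule $g$ serves eligible agents in index order while items remain.

Suppose no assignment satisfies more than a $1/2+\epsilon_0$ fraction of the equations. Then at most $m$ agents are ever eligible. Each agent is served exactly when it is eligible, and (a) holds.

In the other case, some $z^*$ satisfies the equations of a set $I$ of at least $(1-\epsilon_0)^rn$ agents. For a random profile, the eligible fraction is an average of $M$ independent $[0,1]$-valued variables of mean $\rho$. So $g$ serves at least $(\rho-\epsilon)n$ agents in expectation.

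Take any strategy-proof mechanism, and let $\sigma_i(\theta)$ be the probability that it serves $i$. This is non-decreasing in $i$'s value. Define
$$\bar\sigma_i(\theta_{-i})=\frac1M\sum_{\lambda=0}^{M-1}\sigma_i(\lambda/M,\theta_{-i}).$$
For fixed $z_i$ and $\theta_{-i}$, monotonicity places the average of $\sigma_i$ over $\lambda_i$ in $[\bar\sigma_i,\bar\sigma_i+1/M]$.

Given $\theta_{-i}$, the sum $z$ is uniform on a coset of $\ker A_i$. For $i\in I$, this coset contains $z^*$ exactly when $i$ is eligible. By Bayes' rule, $\theta_{-i}$ has the same law given $z=z^*$ as it has given that $i$ is eligible. Feasibility holds even on the rare event $z=z^*$, so
$$m\ \ge\ \sum_{i\in I}\mathbf E[\bar\sigma_i\mid z=z^*]\ =\ \sum_{i\in I}\mathbf E[\bar\sigma_i\mid i\text{ eligible}]\ \ge\ \sum_{i\in I}\mathbf E[\sigma_i\mid i\text{ eligible}]-\frac nM .$$
The expected number of eligible agents served is thus at most $\rho\,(m+n/M+n-|I|)\le(\rho^2+\epsilon)n$. This is (b). □

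Take $\rho=1/2$ and $\epsilon=1/100$. In case (b), every strategy-proof mechanism then has Hamming loss at least $0.23$. The loss of a given circuit can be estimated by sampling, which has two consequences.

- **No efficient transform.** Suppose a polynomial-time algorithm always outputs a circuit for a strategy-proof mechanism, and achieves loss at most $1/5$ whenever $g$ is itself strategy-proof. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
- **No succinct universal class.** Suppose a class of circuits contains only strategy-proof mechanisms, and membership has polynomial-size certificates that can be checked efficiently. Suppose also that every instance with a strategy-proof target has a polynomial-size member with loss at most $1/5$. Such a member certifies case (a). Hence $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses [26]. This holds regardless of the cost of training.

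## 7 CONCLUSION AND OPEN QUESTIONS

A universal hypothesis class for strategy-proof assignment exists, and it can be searched by linear programming on continuous type spaces. It needs lotteries, and under standard complexity assumptions it cannot have polynomial overhead. Several questions remain.

- Theorem 1 gives no bound on the degree. Which natural conditions on the distribution and the optimal mechanism give good rates?
- The distributions in Theorem 7 are singular. For distributions with a density, separability of $L^1$ shows that a countable universal class of deterministic mechanisms exists. Is there an explicit one?
- Theorem 13 uses many agents and identical items. Is there an efficient feasibility transform for a fixed number of agents with strict ordinal preferences?
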